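\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[High-pass filters by rounding]
{Continuous high-pass filters, rounding, and the Gram--Schmidt process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C40; Secondary 46L99, 55R25}

\begin{abstract}
Packer and Rieffel proved that a continuous low-pass filter on $\mathbb T^n$
with $q$ channels has a family of continuous high-pass filters whenever $q=2$
or $n<2q-1$. We give a short, self-contained and constructive proof of their
theorem, including its assertion about smooth filters. We round the polyphase
vector of the filter to a signed coordinate vector at each point of a grid,
interpolate, and apply the Gram--Schmidt process three times. The hypothesis
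$n<2q-1$ enters only through the fact that $n+1$ coordinate vectors cannot
occupy $2q$ coordinates. We also deduce from a theorem of Bott that the
conclusion fails for all other $n$ and $q\geq 2$.
\end{abstract}
\maketitle

To pass from a scaling function to a family of wavelets one must supplement a
low-pass filter by $q-1$ high-pass filters, where $q$ is the absolute value of
the determinant of the $n\times n$ dilation matrix. This amounts to extending a
unit vector in $\mathbb C^q$, which depends periodically on $n$ real variables,
to an orthonormal basis. For sufficiently regular filters and dyadic dilations
the problem was solved by Gr\"ochenig \cite{Gr}, and his result extends to all
dilations with $n<2q-1$. (See \cite{My}, and theorem 5.15 of \cite{Wo}.) In
theorem 3.1 of \cite{PR}, Packer and Rieffel obtained continuous high-pass
filters in the same range assuming only that the low-pass filter is continuous.
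Their proof passes from filters to projective modules, then to vector bundles
by Swan's theorem \cite{Sw}, and finally appeals to a cancellation theorem from
\cite{Hu}. As they point out, it does not provide an algorithm.

There are more direct methods. They rest on the idea, used by Gr\"ochenig, that
a map into the sphere $S^{2q-1}$ can be completed if it omits a point. The
completion can be written down by means of Householder matrices; see \cite{JM}
for their use in wavelet theory. In related problems, Jacob makes a continuous
map omit a point by means of dimension theory and then uses a Householder
reflection (lemma 1.8 and proposition 3.2 of \cite{Ja}), while Gontier, Levitt
and Siraj-Dine combine Sard's lemma with parallel transport (section 4.2 of
\cite{GLS}). The shortest proof of the Packer--Rieffel theorem that we can
assemble from such methods, and which we regard as known, runs as follows. One
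approximates the given map by a smooth one, finds an omitted point by Sard's
lemma, completes the approximation, and carries the completion back to the
given map. The last two steps use either a formula of Householder type or the
homotopy lifting theorem.

We keep the idea of an omitted point, but dispense with these tools. Our
starting point is that a vector in an orthonormal basis can be exchanged for
{\bf any} vector making an acute angle with it, and one still has a basis. So
no matrix formula or homotopy is needed, and an extremely crude approximation
to the given map will do. We may even round its values to signed coordinate
vectors of $\mathbb R^{2q}$. After interpolation on a grid, at most $n+1$
coordinates are non-zero at any point, and so the diagonal direction is
visibly omitted. Thus counting takes the place of smoothing and Sard's lemma,
and the omitted point is the same for every filter. The only analysis used in
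the existence proof is uniform continuity and the continuity of one integral.

In Section 1 we rewrite filters as vector fields in the usual way, and in
Section 2 we record the exchange principle. Section 3 contains the theorem and
its proof, followed by the resulting algorithm. These sections rely on none of
the results cited above. Section 4, which is not needed for the theorem, gives
a short treatment of the counterexample in \cite{PR}, for all $q\geq 3$ and
$n\geq 2q-1$.

\section{Finite subgroups of $\mathbb T^n$, filters, and vector fields}

Let $F$ be a subgroup of $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ of finite order
$q\geq 2$. (For a dilation matrix $A$ one takes
$F=(A^T)^{-1}\mathbb Z^n/\mathbb Z^n$.) Following \cite{PR}, we write
$\mathcal B=C(\mathbb T^n)$, we let $\mathcal A$ be the subalgebra of
$F$-periodic functions, and for $f,g\in\mathcal B$ we set
$$
\langle f,g\rangle_{\mathcal A}(x)=q^{-1}\sum_{w\in F}f(x-w)\bar g(x-w).
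$$
Throughout, ``smooth'' means infinitely differentiable.

\begin{definition}
A {\bf low-pass filter} is a function $m_0\in\mathcal B$ with $m_0(0)=q$ and
$\langle m_0,m_0\rangle_{\mathcal A}=q$. A {\bf high-pass family} for $m_0$
consists of functions $m_1,\dots,m_{q-1}\in\mathcal B$ such that
$\langle m_j,m_k\rangle_{\mathcal A}=q\delta_{jk}$ for $0\leq j,k\leq q-1$.
\end{definition}

We recall the standard polyphase decomposition. Choose characters
$e_1,\dots,e_q$ of $\mathbb T^n$ whose restrictions to $F$ are the $q$
characters of $F$. The orthogonality relations on $F$ give
$\langle e_j,e_k\rangle_{\mathcal A}=\delta_{jk}$. So the $e_j$'s restrict to
an orthonormal basis for the $q$-dimensional space of functions on each coset
of $F$, and therefore $f=\sum\langle f,e_j\rangle_{\mathcal A}e_j$ for all
$f\in\mathcal B$. Hence
$$
T:\mathcal A^q\to\mathcal B,\qquad T(a_1,\dots,a_q)=\sum a_je_j,
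$$
is a bijection, with inverse $f\mapsto(\langle f,e_j\rangle_{\mathcal A})_j$.
Both $T$ and $T^{-1}$ preserve smoothness, and
$\langle Tu,Tv\rangle_{\mathcal A}(x)=(u(x),v(x))$, where $(\cdot,\cdot)$ is
the Hermitian inner product of $\mathbb C^q$.

We call the elements of $\mathcal A^q$ {\bf vector fields}. They are the
continuous maps from $\mathbb R^n$ to $\mathbb C^q$ which are periodic for the
preimage $\Lambda$ of $F$ in $\mathbb R^n$. Since
$\mathbb Z^n\subset\Lambda\subset q^{-1}\mathbb Z^n$, this preimage is a
lattice. From now on we use coordinates with respect to a basis of $\Lambda$,
so that the vector fields are the continuous maps of period $1$ in each
variable. The discussion so far gives:

\begin{proposition}\label{prop fields}
Let $m_0$ be a low-pass filter, and set $h=q^{-1/2}T^{-1}m_0$. Then $|h|=1$
everywhere. Given vector fields $h_1,\dots,h_{q-1}$, the functions
$m_j=q^{1/2}Th_j$ form a high-pass family for $m_0$ if and only if
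$h,h_1,\dots,h_{q-1}$ are orthonormal at every point.
\end{proposition}

\section{Completions and acute angles}

It is convenient not to insist on orthonormality.

\begin{definition}
A vector field $u$ is {\bf completable} if there are vector fields
$u_1,\dots,u_{q-1}$ such that $u,u_1,\dots,u_{q-1}$ form a basis of
$\mathbb C^q$ at every point.
\end{definition}

Applied at each point to such a basis, the Gram--Schmidt process yields
orthonormal vector fields, of which the first is $u/|u|$. The process divides
by, and takes square roots of, only strictly positive functions, so it
preserves both continuity and smoothness. In particular, $m_0$ has a high-pass
family exactly when the field $h$ of Proposition \ref{prop fields} is
completable.

We identify $\mathbb C^q$ with $\mathbb R^{2q}$, and write
$u\cdot v=\operatorname{Re}(u,v)$ for the real dot product.

\begin{proposition}\label{prop exchange}
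Let $u$ and $v$ be vector fields with $u\cdot v>0$ everywhere. If $u$ is
completable, then so is $v$.
\end{proposition}

\begin{proof}
By Gram--Schmidt there are vector fields $u_1,\dots,u_{q-1}$ which at each $x$
form a basis of the complex hyperplane $u(x)^\perp$. Since
$(u(x),v(x))\neq0$, the vector $v(x)$ is not in this hyperplane. So
$v,u_1,\dots,u_{q-1}$ form a basis at every point.
\end{proof}

This is the familiar device of moving a frame by projecting and
orthonormalizing, which is used with small steps in section 3.1 of \cite{GLS},
for example. We will use it with three large steps.

\section{How to obtain a high-pass family}

We can now prove the theorem of Packer and Rieffel.

\begin{theorem}\label{thm main}
Let $F$ be a subgroup of $\mathbb T^n$ of order $q$, and let $m_0$ be a
continuous low-pass filter for $F$. If $q=2$ or $n<2q-1$, and in particular
whenever $n\leq4$, then $m_0$ has a continuous high-pass family.

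For arbitrary $n$ and $q$, a smooth low-pass filter which has a continuous
high-pass family also has a smooth one.
\end{theorem}

\begin{proof}
Let $h$ be the unit vector field of Proposition \ref{prop fields}. For the
first assertion we must show that $h$ is completable. If $q=2$ and
$h=(a_1,a_2)$, then $(-\bar a_2,\bar a_1)$ completes $h$, as is well known.

Now let $n<2q-1$. Some real coordinate of a unit vector in $\mathbb R^{2q}$ has
absolute value at least $\delta=(2q)^{-1/2}$. So, having listed the $4q$ signed
coordinate vectors of $\mathbb R^{2q}$ in some order, we can let $s(y)$ be the
first of them for which $s(y)\cdot h(y)\geq\delta$. By uniform continuity there
is a positive integer $N$ such that $|h(x)-h(y)|<\delta$ whenever
$\|x-y\|_\infty\leq1/N$. Then
\begin{equation}\label{eq acute}
s(y)\cdot h(x)>0\qquad\text{whenever }\|x-y\|_\infty\leq1/N.
\end{equation}
We interpolate the values of $s$ on the grid $N^{-1}\mathbb Z^n$ by the
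periodic function
\begin{equation}\label{eq p}
p(x)=\int_0^1 s\left(\frac{\lfloor Nx_1+t\rfloor}{N},\dots,
\frac{\lfloor Nx_n+t\rfloor}{N}\right)dt .
\end{equation}
Fix $x$. There are at most $n$ values of $t\in(0,1)$ for which some $Nx_k+t$ is
an integer, and for every other $t$ the integrand is constant near $(x,t)$.
Hence $p$ is continuous at $x$, by bounded convergence, and $p(x)$ is a convex
combination of at most $n+1$ vectors $s(y)$, each with
$\|x-y\|_\infty\leq1/N$. By \eqref{eq acute} we have $p(x)\cdot h(x)>0$.
Moreover, since $n+1<2q$, at least one real coordinate of $p(x)$ is zero.

Thus $v=p/|p|$ is a unit vector field which never equals $-c$, where $c$ is the
unit vector $(\delta,\dots,\delta)\in\mathbb R^{2q}$. At every point we
therefore have
$$
c\cdot(c+v)=(c+v)\cdot v=1+c\cdot v>0
\qquad\text{and}\qquad v\cdot h>0 .
$$
The constant field $c$ is completable. By Proposition \ref{prop exchange} so
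are $c+v$, then $v$, and then $h$. This proves the first assertion, because
$n\leq4$ implies that $q=2$ or $n<5\leq2q-1$.

For the second assertion we approximate and orthonormalize, as in \cite{PR}.
Suppose that $h$ is smooth and that $h,h_1,\dots,h_{q-1}$ are orthonormal
vector fields. Their determinant has modulus $1$, so it remains nowhere zero
when $h_1,\dots,h_{q-1}$ are replaced by sufficiently close uniform
approximations whose entries are trigonometric polynomials. The Gram--Schmidt
process now produces smooth orthonormal fields, and it leaves $h$ unchanged.
Applying $q^{1/2}T$ to the other $q-1$ fields gives a smooth high-pass family.
\end{proof}

\medskip
We remark that the interpolation in \eqref{eq p} is classical. It is piecewise
linear interpolation on Freudenthal's triangulation \cite{Fr}, written in the
integral form familiar from the Lov\'asz extension \cite{Lo}. A topologist will
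recognize $p$ as a coarse simplicial approximation to $h$, with values in the
boundary of the cross-polytope. The formula makes it unnecessary to introduce
either triangulation.

Once $N$ has been read off from a modulus of continuity, the existence proof is
an algorithm. One rounds the $N^n$ values of $h$ on the grid, and computes $v$
from \eqref{eq p}, which is a sum of at most $n+1$ terms. One then starts with
a constant orthonormal basis whose first vector is $c$, and replaces the first
vector by $c+v$, by $v$, and by $h$, orthonormalizing after each replacement.
No omitted point has to be searched for. Indeed, the Cauchy--Schwarz inequality
gives
$$
1+c\cdot v\;\geq\;1-\sqrt{(n+1)/(2q)},
$$
so that $v$ avoids $-c$ by a margin which is independent of the filter. The
rounding depends discontinuously on $m_0$, so there is no conflict with the
obstructions to continuous selection mentioned in \cite{PR}.

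\section{Low-pass filters without high-pass families in the remaining cases}

Suppose that $q\geq3$ and $n\geq2q-1$, and let $F$ be any subgroup of
$\mathbb T^n$ of order $q$. We construct a smooth low-pass filter for $F$ which
has no continuous high-pass family. Section 4 of \cite{PR} gives such an
example with $q=3$ and $n=5$, and notes that larger $n$ can be treated as well.
As is done there, we pull back a classical obstruction from a sphere. We quote
from Bott \cite{Bo1}, \cite{Bo2} the following homotopy groups of the unitary
groups $\mathcal U_k$, for $k\geq1$:
\begin{equation}\label{eq bott}
\pi_{2k}(\mathcal U_k)\cong\mathbb Z/k!\,\mathbb Z,
\qquad \pi_{2k}(\mathcal U_{k+1})=0 .
\end{equation}
To see that the obstruction survives on the torus we multiply matrices. This is
a concrete form of the splitting of the suspended torus used in \cite{PR}.

Set $d=2q-1$, let $S^d$ be the unit sphere of $\mathbb C^q$, and let
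$b=q^{-1/2}(1,\dots,1)\in\mathbb C^q$. Let $Y\subset\mathbb T^d$ be the set of
points having at least one coordinate equal to $0$. Then $\mathbb T^d/Y$ is a
cube with its boundary collapsed, so there is a map $P:\mathbb T^d\to S^d$
which sends $Y$ to $b$ and induces a homeomorphism of $\mathbb T^d/Y$ onto
$S^d$. Define a vector field by $h(x)=P(x_1,\dots,x_d)$. Since $|h|=1$ and
$h(0)=b$, the function $q^{1/2}Th$ is a low-pass filter.

Suppose that $h$ is completable. On setting $x_{d+1},\dots,x_n$ equal to $0$ we
obtain a continuous map $V:\mathbb T^d\to\mathcal U_q$ whose first column is
$P$. Let $r_jx$ denote $x$ with its $j$-th coordinate replaced by $0$, and
define
$$
V_0(x)=V(x)V(0)^{-1},\qquad V_j(x)=V_{j-1}(x)V_{j-1}(r_jx)^{-1}
$$
for $1\leq j\leq d$. Since $P(r_jx)=b$, induction gives $V_j(x)b=P(x)$ for all
$j$. Also $V_j(x)=I$ whenever $x_i=0$ for some $i\leq j$. Indeed, if $i=j$ the
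two factors cancel, while if $i<j$ both are $I$ by induction. So $V_d$ is
constant on $Y$, and it descends to a continuous map
$\sigma:S^d\to\mathcal U_q$ with $\sigma(z)b=z$.

Identify $\mathcal U_{q-1}$ with the stabilizer of $b$. Then
$(z,W)\mapsto\sigma(z)W$ is a homeomorphism of $S^d\times\mathcal U_{q-1}$ onto
$\mathcal U_q$, and so $\pi_{2q-2}(\mathcal U_{q-1})$ embeds in
$\pi_{2q-2}(\mathcal U_q)$. This contradicts \eqref{eq bott} for $k=q-1\geq2$.
Thus $h$ is not completable.

To make the example smooth, take a smooth vector field within $1/2$ of $h$ and
add a constant to it, so as to obtain a smooth field $g$ with $g(0)=b$ and
$|g-h|<1$. Then $g\cdot h>0$, so by Proposition \ref{prop exchange} the field
$g/|g|$ is not completable either. Hence $q^{1/2}T(g/|g|)$ is a smooth low-pass
filter with no continuous high-pass family. We make no claim that this filter
satisfies the further conditions needed to generate a scaling function.

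\begin{thebibliography}{99}

\bibitem{Bo1} R. Bott, \emph{The space of loops on a Lie group}, Michigan
Math. J. {\bf 5} (1958), 35--61.

\bibitem{Bo2} R. Bott, \emph{The stable homotopy of the classical groups},
Ann. of Math. (2) {\bf 70} (1959), 313--337.

\bibitem{Fr} H. Freudenthal, \emph{Simplizialzerlegungen von beschr\"ankter
Flachheit}, Ann. of Math. (2) {\bf 43} (1942), 580--582.

\bibitem{GLS} D. Gontier, A. Levitt and S. Siraj-Dine, \emph{Numerical
construction of Wannier functions through homotopy}, J. Math. Phys. {\bf 60}
(2019), 031901; arXiv:1812.06746.

\bibitem{Gr} K. Gr\"ochenig, \emph{Analyse multi-\'echelles et bases
d'ondelettes}, C. R. Acad. Sci. Paris S\'er. I Math. {\bf 305} (1987), 13--15.

\bibitem{Hu} D. Husemoller, \emph{Fibre Bundles}, Graduate Texts in
Mathematics 20, Springer-Verlag, New York.

\bibitem{Ja} B. Jacob, \emph{Hessenberg decomposition of matrix fields and
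bounded operator fields}, arXiv:0906.2543.

\bibitem{JM} R.-Q. Jia and C. A. Micchelli, \emph{Using the refinement
equation for the construction of pre-wavelets V: Extensibility of
trigonometric polynomials}, Computing {\bf 48} (1992), 61--72.

\bibitem{Lo} L. Lov\'asz, \emph{Submodular functions and convexity}, in
Mathematical Programming: The State of the Art (Bonn, 1982), Springer-Verlag,
Berlin, 1983, 235--257.

\bibitem{My} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University
Press, Cambridge, 1992.

\bibitem{PR} J. A. Packer and M. A. Rieffel, \emph{Wavelet filter functions,
the matrix completion problem, and projective modules over $C(\mathbb T^n)$},
J. Fourier Anal. Appl. {\bf 9} (2003), 101--116; arXiv:math/0107231.

\bibitem{Sw} R. G. Swan, \emph{Vector bundles and projective modules}, Trans.
Amer. Math. Soc. {\bf 105} (1962), 264--277.

\bibitem{Wo} P. Wojtaszczyk, \emph{A Mathematical Introduction to Wavelets},
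Cambridge University Press, Cambridge, 1997.

\end{thebibliography}

\end{document}
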